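# A classification of subtraction-free isospectral transformations of bidiagonally factored matrices and matrix pencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kobayashi, Maeda and Tsujimoto gave a subtraction-free transformation from a tridiagonal–bidiagonal matrix pencil to a tridiagonal matrix with the same eigenvalues, both represented by the positive parameters of their bidiagonal factors. We determine all transformations of this kind. Up to reversing the output, each one is their transformation followed by multiplication of the spectral weights by a subtraction-free rational function of the eigenvalue and the input, and every such function occurs. The classification extends to factored Hessenberg–bidiagonal pencils, where some further output parameters are free. It follows that an iteration built from finitely many subtraction-free isospectral maps of factored tridiagonal matrices approaches triangular form at most linearly. It also follows that a subtraction-free straight-line program reducing bidiagonal–bidiagonal pencils of order $N$ to factored tridiagonal form needs $N\log_2N-O(N)$ multiplications and divisions.

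## 1. Introduction

Kobayashi, Maeda and Tsujimoto [1] showed that certain generalized eigenvalue problems with bidiagonal factors can be turned into standard ones by adding, multiplying and dividing positive numbers. The eigenvalues do not determine the output of such a transformation, so it is natural to ask what other transformations there are. One of them might run in linear time, or bring the matrix much closer to triangular form. In this paper we find all of them.

We call a rational function *subtraction-free* if it is a quotient of nonzero polynomials with nonnegative real coefficients. Equivalently, it can be computed from the variables and positive constants by $+$, $\times$ and $/$. A map is subtraction-free if all its components are.

In the simplest case the input is already tridiagonal. For $N\ge2$ and a positive vector $y=(q_0,e_0,q_1,\dots,e_{N-2},q_{N-1})$, put
$$
T(y):=LR,\qquad
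L:=\begin{pmatrix}1\\ e_0&1\\ &\ddots&\ddots\\ &&e_{N-2}&1\end{pmatrix},\quad
R:=\begin{pmatrix}q_0&1\\ &q_1&\ddots\\ &&\ddots&1\\ &&&q_{N-1}\end{pmatrix}.
$$
This matrix has distinct positive eigenvalues $x_i$ and positive weights $w_i$, defined by
$$
\mathcal L[\pi]:=\pi(T(y))_{00}=\sum_{i=0}^{N-1}w_i\,\pi(x_i).
$$
By Stieltjes' theory, the vectors $y$ correspond bijectively to the probability measures on $(0,\infty)$ with $N$ atoms. For a positive function $g$, let $\mathcal C_gy$ be the vector with the same eigenvalues and with weights proportional to $g(x_i)w_i$. Let $\rho y$ be the vector $y$ read backwards, which also has the same eigenvalues.

Many other rules, such as $w_i\mapsto w_i^3$, give rational isospectral maps that preserve positivity. The problem is to decide which rules remain when subtraction is forbidden.

In Section 2 we treat tridiagonal matrices and prove the following.

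- The subtraction-free isospectral maps are exactly $\mathcal C_g$ and $\rho\,\mathcal C_g$, where $g(x,y)$ is subtraction-free (Theorem 1).
- Each step of an iteration built from finitely many such maps gains asymptotically no more than a fixed number of unshifted dqd steps (Corollary 1).

In Section 3 we treat the tridiagonal–bidiagonal pencils of [1]. The transformation of [1] is unique up to the maps just listed (Theorem 2). For bidiagonal–bidiagonal pencils, no choice of $g$ leads to a subtraction-free program of linear length (Corollary 2).

In Section 4 the classification is extended to the factored Hessenberg–bidiagonal pencils of [1] (Theorem 3).

Particular subtraction-free isospectral maps are well known. They include the dqd step [2], its nonautonomous versions [3], and the cluster transformations between Coxeter–Toda lattices [4, 5]. The closest classifications that we know prescribe the form of the map in advance. Zhedanov [6] classified rational spectral transformations of the Stieltjes function. George and Inchiostro [7] determined the group of transformations of periodic dimer models that are composed of local moves. Here we assume only that the map is isospectral and subtraction-free. It need not be invertible, Poisson, or composed of local moves. We use a positivity criterion of Handelman [8], and for the operation count the determinant argument of Morgenstern [9].

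## 2. Transformations between tridiagonal matrices

### 2.1. Subtraction-free functions

All variables are positive. We write $f\asymp f'$ if $f/f'$ lies between two positive constants. Let $\mathcal S(u)$ be the set of subtraction-free functions of $u=(u_1,\dots,u_m)$. Let $\mathcal A(u)$ be the ring of quotients $a/b$, where $a$ is any real polynomial and $b\ne0$ is a polynomial with nonnegative coefficients. We denote by $a^+$ the polynomial obtained from $a$ by taking the absolute values of its coefficients.

For $a=\sum c_\alpha u^\alpha\neq0$, put $\operatorname{trop}a(v):=\min\{\alpha\cdot v: c_\alpha\ne0\}$, and put $\operatorname{trop}(a/b):=\operatorname{trop}a-\operatorname{trop}b$. This function of $v\in\mathbb R^m$ is continuous and has finitely many linear pieces, so it is Lipschitz. Along a curve or a sequence with $t\to+0$, we write $\operatorname{ord}f:=\lim\log|f|/\log t$. Comparing leading terms gives three facts about a nonzero rational function $f$.

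1. If $f\in\mathcal S(u)$ and $u_j\asymp t^{v_j}$, then $f\asymp t^{\operatorname{trop}f(v)}$. The analogous statement holds for $\operatorname{ord}$.
2. If $u_j=(c_j+o(1))t^{v_j}$ and $c$ avoids a proper algebraic set depending on $f$ and $v$, then $|f|\asymp t^{\operatorname{trop}f(v)}$.
3. If the numbers $v_j=\operatorname{ord}u_j$ are linearly independent over $\mathbb Q$, then $\operatorname{ord}f=\operatorname{trop}f(v)$.

We also need two criteria.

**(A)** *If $f\in\mathcal A(u)$ and $\operatorname{trop}f\ge0$ on a dense set, then $f$ and all $u_j\,\partial f/\partial u_j$ are bounded.*

Indeed, write $f=a/b$. The inequality holds everywhere by continuity, so the Newton polytope of $a$ lies in that of $b$. The inequality of arithmetic and geometric means gives $a^+\le Cb$, and both assertions follow.

Call a positive function $f$ *doubling* if $f(\tilde u)\asymp f(u)$ uniformly over all pairs with $1/2\le\tilde u_j/u_j\le2$. Subtraction-free functions are doubling. The following converse is a form of Handelman's theorem [8].

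**(B)** *A positive doubling function in $\mathcal A(u)$ belongs to $\mathcal S(u)$.*

We include a proof. It suffices to treat a polynomial $a$. For fixed $u$, the polynomial $z\mapsto a(u_1z_1,\dots,u_mz_m)$ has coefficient $\ell^1$-norm $a^+(u)$, and its maximum on $[1/2,2]^m$ is $O(a(u))$. Equivalence of norms gives $a\ge ca^+$ with $c>0$.

Let $\mathbf m(u)$ be the vector of the terms of $a^+$, so that $a=\ell(\mathbf m)$ for a linear form $\ell$. The closure $Y$ of the set of points $\mathbf m(u)/a^+(u)$ is the nonnegative part of a projective toric variety [10]. Thus $Y$ is cut out of the standard simplex by forms $b_k(X)$, of a common degree $d$, with $b_k(\mathbf m(u))\equiv0$. Since $\ell\ge c$ on $Y$, the form
$$
\ell(X)\Bigl(\sum X_i\Bigr)^{2d-1}+C\sum b_k(X)^2
$$
is positive on the simplex for large $C$. By Pólya's theorem [11], its product with some power of $\sum X_i$ has nonnegative coefficients. Substituting $X=\mathbf m(u)$, we see that $a$ times a power of $a^+$ has nonnegative coefficients. This proves (B).

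### 2.2. Weights and Hankel determinants

From now on $u=(y,p)$, where $p$ is a possibly empty list of additional positive parameters. The Hankel determinants of $\mathcal L$ are given by Heine's formula
$$
\tau_n^{(k)}:=\det\bigl(\mathcal L[x^{k+i+j}]\bigr)_{i,j=0}^{n-1}
=\sum_{|I|=n}\ \prod_{i\in I}w_ix_i^k\prod_{\substack{i,j\in I\\ i<j}}(x_i-x_j)^2. \tag{2.1}
$$
They recover $y$ through the classical expressions (see [1])
$$
q_n=\frac{\tau_n^{(0)}\tau_{n+1}^{(1)}}{\tau_n^{(1)}\tau_{n+1}^{(0)}},\qquad
e_n=\frac{\tau_n^{(1)}\tau_{n+2}^{(0)}}{\tau_{n+1}^{(0)}\tau_{n+1}^{(1)}}. \tag{2.2}
$$
These do not change when all weights are multiplied by a constant. Conversely, when $\sum w_i=1$, the determinants $\tau_n^{(0)}$ and $\tau_n^{(1)}$ are monomials in $y$.

Put $T=T(y)$, $P(x):=\det(x-T)$ and $P^+(x):=\det(x+T)=\sum_j\chi_jx^{N-j}$. Here $\chi_j$ is the sum of all products of $j$ pairwise nonconsecutive entries of $y$. If $x_0>\dots>x_{N-1}$, then $\chi_j\asymp x_0\cdots x_{j-1}$, and hence
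$$
x_j\asymp\chi_{j+1}/\chi_j. \tag{2.3}
$$
In particular, the eigenvalues are doubling.

Let $b(x,u)\neq0$ be a polynomial with nonnegative coefficients. The polynomial $\det b(T,u)=\prod_i b(x_i,u)$ is then positive and doubling, so it is subtraction-free by (B). Inverting $b(T,u)$ by the Cayley–Hamilton theorem gives the following.

**(C)** *Every $f\in\mathcal A(x,u)$ agrees on the spectrum with a polynomial in $x$ whose coefficients lie in $\mathcal A(u)$.*

Let $P_1$ and $Q$ be the characteristic polynomials of the trailing and the leading principal submatrix of $T$ of order $N-1$, respectively. Cramer's rule and the Desnanot–Jacobi identity give
$$
w_i=\frac{P_1(x_i)}{P'(x_i)},\qquad P_1(x_i)\,Q(x_i)=\prod_{n=0}^{N-2}q_ne_n. \tag{2.4}
$$

The dqd step is the subtraction-free map $\mathcal C_x$, and $T(\mathcal C_xy)=RL$. Reversing the rows and columns of $(RL)^{\mathrm T}$ produces $T(\rho y)$. Applying (2.4) to $RL$, we find that the weights of $\rho y$ are proportional to
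$$
\frac1{x_i\,w_i\,P'(x_i)^2}. \tag{2.5}
$$
Therefore, for every positive function $h(x)$,
$$
\rho\,\mathcal C_h\,\rho=\mathcal C_{1/h}. \tag{2.6}
$$

### 2.3. Transformations given by a multiplier

We first show that $\mathcal C_g$ is subtraction-free for every $g\in\mathcal S(x,u)$. Let $\tau_n^{(k)}[g]$ denote (2.1) with $w_i$ replaced by $g(x_i,u)w_i$.

For $s>0$ and $k=0,1$, the determinant expression of orthogonal polynomials gives
$$
\tau_n^{(k)}[x+s]=\tau_n^{(k)}\det\bigl(s+T_n^{(k)}\bigr),
$$
where $T_n^{(k)}$ is the leading block of order $n$ of $T(\mathcal C_x^ky)$. The last determinant is subtraction-free in $(y,s)$. Thus $\mathcal C_{x+s}$ is subtraction-free, and by (2.6) so are $\mathcal C_{1/(x+s)}$ and $\mathcal C_{1/x}$.

For $s\geq 0$ the normalizing factors are $\mathcal L[x+s]=q_0+s$ and $\mathcal L[1/(x+s)]=1/(\tilde q_0+s)$, where $\tilde q_0$ is the first entry of $\mathcal C_{1/(x+s)}y$. Composing these steps, we obtain
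$$
\tau_n^{(k)}[h]\in\mathcal S(y,s_1,s_2,\dots)\qquad(k\in\mathbb Z) \tag{2.7}
$$
for every finite product $h$ of factors $x^{\pm1}$ and $(x+s_j)^{\pm1}$.

Now let $g\in\mathcal S(x,u)$ and $k\in\{0,1\}$. The function $\tau_n^{(k)}[g]$ is positive, and it lies in $\mathcal A(u)$ by (C). We check that it is doubling.

A polynomial in $x$ of degree at most $d$ with nonnegative coefficients has no nonzero root $z$ with $|\arg z|<\pi/d$. Hence $|x-z|\asymp x+|z|$ for all its roots $z$ and all $x>0$. For each fixed $u$, it follows that $g(x,u)\asymp c\,h(x)$, where $c>0$ and $h$ is a product as in (2.7). The implied constants and the number of factors are bounded independently of $u$.

If $\tilde u=(\tilde y,\tilde p)$ is within a factor of two of $u$, then also $g(x,\tilde u)\asymp c\,h(x)$, with the same $c$ and $h$. By (2.1) and (2.7),
$$
\tau_n^{(k)}[g](\tilde u)\asymp c^n\tau_n^{(k)}[h](\tilde y)\asymp c^n\tau_n^{(k)}[h](y)\asymp\tau_n^{(k)}[g](u).
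$$
By (B) and (2.2), the map $\mathcal C_g$ is subtraction-free.

### 2.4. Two eigenvalues of the same order

For the converse, let $\Psi\colon u\mapsto y'$ be subtraction-free, and suppose that $T(y')$ and $T(y)$ always have the same eigenvalues. Primes on $w$ and $\tau$ refer to the output, normalized by $\sum w_i'=1$. By (2.7), every $\tau_n'^{(k)}$ belongs to $\mathcal S(u)$.

Regard the $x_i$, the unnormalized $w_i$ and $p$ as independent variables. By (2.2) and (2.4), the $w_i'$ are rational functions of them. Permuting the pairs $(x_i,w_i)$ permutes the $w_i'$ in the same way. Let $(\Lambda,W,\Pi)$ be the tropical variables corresponding to $(x,w,p)$, and put
$$
\omega:=\operatorname{trop}(w_1'/w_0')(\Lambda,W,\Pi).
$$
The main step is to show that
$$
|\omega|=W_1-W_0\qquad\text{if }\Lambda_0=\Lambda_1\text{ and }W_1>W_0. \tag{2.8}
$$
To prove it, we move two eigenvalues through an avoided crossing. The smallest gap between them must be the same for the input and the output.

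By continuity we may assume that $\Lambda_0,\Lambda_2,\dots,\Lambda_{N-1}$ are distinct. Put $\delta:=W_1-W_0>0$. Let $x_j$ and $w_j$ for $j\ge2$, and the parameters $p$, be positive constants times the prescribed powers of $t$.

Fix $0<\alpha_0<\beta<\alpha_1$ and $c,c'>0$, and put $\gamma:=c't^\delta$. For $\alpha\in[\alpha_0,\alpha_1]$, let $\xi_-<\xi_+$ be the eigenvalues of
$$
\begin{pmatrix}\alpha&\sqrt\gamma\\ \sqrt\gamma&\beta\end{pmatrix},
$$
and let $m_\pm$ be the squared first components of its unit eigenvectors. Then
$$
m_++m_-=1,\qquad m_+m_-(\xi_+-\xi_-)^2=\gamma,\qquad(\xi_+-\xi_-)^2=(\alpha-\beta)^2+4\gamma. \tag{2.9}
$$
We take the two remaining atoms of the input to be $x_\pm=t^{\Lambda_0}\xi_\pm$, with weights $w_\pm=c\,t^{W_0}m_\pm$.

At $\alpha=\alpha_0$ and at $\alpha=\alpha_1$, give the label $0$ to the atom with $\xi\to\alpha$ and the label $1$ to the atom with $\xi\to\beta$. Their weights are asymptotic to $c\,t^{W_0}$ and $cc'(\alpha-\beta)^{-2}t^{W_1}$. If the constants are chosen generically, fact 2 gives
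$$
w_1'/w_0'\asymp t^{\omega}\qquad\text{at both endpoints.} \tag{2.10}
$$

Say that a quantity has *fixed order* if it is $\asymp t^\kappa$, with the exponent and the constants independent of $\alpha$. Group the terms of (2.1) according to whether they contain none, one or both of the atoms $x_\pm$. The first two identities in (2.9) show that every $\tau_n^{(k)}$ has fixed order. By (2.2) so does every entry of $y$, and by fact 1 so does every $\tau_n'^{(k)}$.

Since $\tau_N'^{(0)}$ has fixed order and $w_i'\le1$, all the $w_i'$ are bounded below by a power of $t$, uniformly in $\alpha$. The differences of the eigenvalues also lie uniformly between two powers of $t$.

Let $l$ be the number of indices $j$ with $\Lambda_j<\Lambda_0$, and fix a sufficiently large $k$. For $r=0,1,2$, the sum (2.1) for $\tau_{l+r}'^{(k)}$ is then dominated by the sets consisting of these $l$ atoms and $r$ of the atoms $x_\pm$, because all other sets have a strictly larger value of $\sum_{i\in I}\Lambda_i$. Consequently
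$$
\frac{\tau_l'^{(k)}\tau_{l+2}'^{(k)}}{(\tau_{l+1}'^{(k)})^2}\asymp t^{2\Lambda_0}\gamma',
\qquad
\gamma':=\frac{w_+'w_-'}{(w_+'+w_-')^2}(\xi_+-\xi_-)^2 .
$$
Thus $\gamma'$ has fixed order. Evaluating it at an endpoint by (2.10), we get $\gamma'\asymp t^{|\omega|}$ uniformly in $\alpha$.

At $\alpha=\beta$, (2.9) gives $\gamma'\le\gamma$. Hence $|\omega|\ge\delta>0$.

The atom labelled $0$ is $x_-$ at one endpoint and $x_+$ at the other. Since $\omega\ne0$, (2.10) shows that $w_+'/w_-'$ tends to $0$ at one endpoint and to $\infty$ at the other. For each small $t$ there is therefore an $\alpha$ with $w_+'=w_-'$. At this point $\gamma'=(\xi_+-\xi_-)^2/4\ge\gamma$, so $|\omega|\le\delta$. This proves (2.8).

The half-hyperplane in (2.8) is connected, so $\omega=\sigma(W_1-W_0)$ there with a single sign $\sigma$. By permutation symmetry,
$$
\operatorname{trop}(w_j'/w_i')=\sigma\,(W_j-W_i)\qquad\text{whenever }\Lambda_i=\Lambda_j, \tag{2.11}
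$$
with the same $\sigma$ for all $i\ne j$. On this hyperplane $x_iP'(x_i)^2$ and $x_jP'(x_j)^2$ have the same tropicalization. By (2.5), replacing $\Psi$ by $\rho\Psi$ therefore changes the sign $\sigma$.

We may thus assume that $\sigma=1$. Normalize $\sum w_i=1$ and put $r_i:=w_i'/w_i$. The Lipschitz function $\operatorname{trop}(r_j/r_i)$ vanishes on the hyperplane $\Lambda_i=\Lambda_j$. Hence there is a positive integer $K$ such that
$$
|\operatorname{trop}(r_j/r_i)|\le K|\Lambda_i-\Lambda_j|\qquad\text{everywhere.} \tag{2.12}
$$

### 2.5. Construction of the multiplier

It remains to find $g\in\mathcal S(x,u)$ with $g(x_i,u)=r_i$. We first match the $r_i$ up to bounded factors, and then correct those factors exactly. By (2.4),
$$
r_i=\frac{P_1(x_i;y')\,Q(x_i;y)}{\prod q_ne_n},\qquad
\frac1{r_i}=\frac{P_1(x_i;y)\,Q(x_i;y')}{\prod q_n'e_n'}. \tag{2.13}
$$
Both are values at $x_i$ of polynomials with coefficients in $\mathcal A(u)$.

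**Generic curves.** Let $u_j=t^{v_j}$, where the $v_j$ are linearly independent over $\mathbb Q$. Such vectors $v$ are dense. Each $\chi_j$ has a unique leading monomial, which is squarefree of degree $j$. The product of the leading monomials of $\chi_{j-1}$ and $\chi_{j+1}$ is therefore not a square. By (2.3), the orders $\Lambda_i:=\operatorname{ord}x_i$ are distinct.

As in Section 2.4, the weights lie between a power of $t$ and $1$. After passing to a sequence, the orders $W_i:=\operatorname{ord}w_i$ exist. By (2.1) and (2.2), the orders of the entries of $y$ are integer combinations of the $2N-1$ numbers $\Lambda_i$ and $W_j-W_0$ $(j\ge1)$. Counting dimensions, these numbers and the orders of the parameters are linearly independent over $\mathbb Q$.

Each $r_i$ is a rational function of the $x_j$, the ratios $w_j/w_0$ and $p$. Fact 3 and (2.12) now give
$$
|\operatorname{ord}r_i-\operatorname{ord}r_j|\le K|\Lambda_i-\Lambda_j|. \tag{2.14}
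$$

**An approximate multiplier.** Put
$$
G(x,u):=\sum_ir_i\,\frac{(x\,x_i)^K}{(x+x_i)^{2K}}.
$$
By (2.13), this is the trace of a function of $T$, and it belongs to $\mathcal A(x,u)$. Write $G=a/b$ as in the definition of that ring, and put $g_0:=a^+/b\in\mathcal S(x,u)$. Since all terms of $G$ are positive, on a generic curve we have
$$
\operatorname{trop}g_0(\lambda,v)=\operatorname{trop}G(\lambda,v)=\min_i\bigl(\operatorname{ord}r_i+K|\lambda-\Lambda_i|\bigr).
$$
This holds by fact 3 for $\lambda$ outside the rational span of the $v_j$, and by continuity for all $\lambda$. At $\lambda=\Lambda_i$ the minimum equals $\operatorname{ord}r_i$, by (2.14). By fact 1, the numbers
$$
\theta_i:=r_i/g_0(x_i,u)
$$
have order zero on every generic curve.

By (2.13) and (C), the sum $\sum_i1/\theta_i$ belongs to $\mathcal A(u)$. It is bounded by (A). Hence there is a constant $c>0$ with $\theta_i\ge c$ for all $i$ and **all** positive $u$.

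**The correction.** Put
$$
U(x,u):=\sum_i\theta_i\,\frac{2x_i}{x+x_i}\prod_{j\ne i}\frac{(x-x_j)(x_i+x_j)}{(x+x_j)(x_i-x_j)},
$$
so that $U(x_i,u)=\theta_i$. The product $UP^+$ is the polynomial of degree less than $N$ with values $\theta_iP^+(x_i)$ at the points $x_i$. By (2.13), (C) and division by the monic polynomial $P$, its coefficients lie in $\mathcal A(u)$. Thus $U\in\mathcal A(x,u)$.

On a generic curve the eigenvalues have distinct orders, so $|x_i+x_j|/|x_i-x_j|\to1$. The factors containing $x$ are bounded. Hence $\operatorname{trop}U\ge0$ on a dense set. By (A), both $U$ and $x\,\partial U/\partial x$ are bounded everywhere.

There is therefore a $\zeta>0$, independent of $u$, such that $U\ge c/2$ whenever $|\log(x/x_i)|\le\zeta$ for some $i$. For all other $x$ we have $|P(x)/P^+(x)|\ge\tanh^N(\zeta/2)$. If $C$ is a large constant, then
$$
V:=U+C\,(P/P^+)^2\in\mathcal A(x,u)
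$$
lies between two positive constants. By (B), $V$ is subtraction-free. The function $g:=g_0V$ is subtraction-free and satisfies $g(x_i,u)=r_i$, so $\Psi=\mathcal C_g$.

Finally, if the numerator and the denominator of a subtraction-free $g$ have degree at most $d$ in $x$, then
$$
\Bigl|\log\frac{g(x,u)}{g(\tilde x,u)}\Bigr|\le d\,\Bigl|\log\frac x{\tilde x}\Bigr|\qquad\text{for all }x,\tilde x,u>0. \tag{2.15}
$$
Hence $\mathcal C_g$ always has $\sigma=1$, and $\rho\,\mathcal C_g$ always has $\sigma=-1$. We have proved the following.

**Theorem 1.** *Let $N\ge2$. For a map $\Psi\colon(y,p)\mapsto y'$ of positive vectors, the following are equivalent.*

1. *$\Psi$ is subtraction-free, and $T(y')$ always has the same eigenvalues as $T(y)$.*
2. *$\Psi=\mathcal C_g$ or $\Psi=\rho\,\mathcal C_g$ for a subtraction-free rational function $g(x,y,p)$.*

*No map is of both forms in 2.*

### 2.6. Convergence of iterations

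Fix finitely many maps as in Theorem 1, and let $d$ be a common constant in (2.15) for their multipliers. Starting from $y^{(0)}$, generate $y^{(1)},y^{(2)},\dots$ by applying one of these maps at each step. The map and the positive values of its parameters may be chosen by any rule, even one that knows the eigenvalues.

By (2.6), $y^{(k)}$ equals $\mathcal C_hy^{(0)}$ or $\rho\,\mathcal C_hy^{(0)}$, where $h$ is a product of $k$ multipliers or their reciprocals. By (2.5) and (2.15), its weights satisfy
$$
|\log(w_i/w_j)|\le C+dk\,|\log(x_i/x_j)|.
$$

Arrange these weights as $w_{(0)}\ge\dots\ge w_{(N-1)}$. Then (2.1) and (2.2) give
$$
e_n\asymp w_{(n+1)}/w_{(n)}, \tag{2.16}
$$
with constants depending only on the spectrum. The ratio of the smaller to the larger of any two weights is at most one of these consecutive ratios. This gives the following bounds.

**Corollary 1.** *For any such iteration, with eigenvalues $x_0>\dots>x_{N-1}$, there is $c>0$ depending only on $y^{(0)}$ such that for all $k$,*
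$$
\max_ne_n^{(k)}\ge c\,\max_i\Bigl(\frac{x_{i+1}}{x_i}\Bigr)^{dk},\qquad
\min_ne_n^{(k)}\ge c\,\Bigl(\frac{x_{N-1}}{x_0}\Bigr)^{dk}.
$$

The first rate is attained by taking $d$ dqd steps at a time. The second inequality excludes superlinear deflation at every position. Thus the superlinear convergence obtained from shifts, as in [2], cannot be reproduced by an iteration of this kind.

### 2.7. Numerical example

Let $N=2$ and $g=1+x^2$. Put $\mu_2=q_0(q_0+e_0)$ and $\mu_3=q_0((q_0+e_0)^2+e_0q_1)$. Then $\mathcal C_g$ is given by
$$
q_0'=\frac{q_0+\mu_3}{1+\mu_2},\qquad q_1'=\frac{q_0q_1}{q_0'},\qquad
e_0'=\frac{q_0e_0\bigl(1+q_0^2+q_1^2+e_0^2+2e_0(q_0+q_1)+q_0^2q_1^2\bigr)}{(1+\mu_2)(q_0+\mu_3)}.
$$
It sends $(2,2,3)$ to $(46/9,\,148/207,\,27/23)$. Both matrices have eigenvalues $1$ and $6$, and the ratio of the weights changes from $4:1$ to $8:37$.

In contrast, the QR step with shift $T_{11}=q_1+e_0$ multiplies the weights by $(x_i-q_1-e_0)^2$, which gives $w_1'/w_0'=(w_1/w_0)^3$. This map is rational and isospectral, and it preserves positivity. It violates (2.8), so it has no subtraction-free expression.

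## 3. Transformations from a tridiagonal–bidiagonal matrix pencil to a tridiagonal matrix

### 3.1. Classification

Fix $\boldsymbol\epsilon\in\{0,1\}^{N-1}$ and put $\eta_n:=\epsilon_0+\dots+\epsilon_{n-1}$. Let $L_{\boldsymbol\epsilon}$ and $L_{\boldsymbol\epsilon^*}$ be the unit lower bidiagonal matrices with subdiagonal entries $-\epsilon_ne_n$ and $(1-\epsilon_n)e_n$, respectively. We consider the pencil $(L_{\boldsymbol\epsilon^*}R,L_{\boldsymbol\epsilon})$ with positive $q_n$ and $e_n$.

Algorithm 2 of [1] is a subtraction-free map $\Phi_{\boldsymbol\epsilon}\colon(q,e)\mapsto\hat y$ such that $T(\hat y)$ has the eigenvalues of the pencil. By [1, Section 3.2], the input is expressed through the Hankel determinants of $T(\hat y)$ as
$$
q_n=\frac{\tau_n^{(-\eta_n)}\tau_{n+1}^{(1-\eta_{n+1})}}{\tau_n^{(1-\eta_n)}\tau_{n+1}^{(-\eta_{n+1})}},\qquad
e_n=\frac{\tau_n^{(1-\eta_{n+1})}\tau_{n+2}^{(-\eta_{n+1})}}{\tau_{n+1}^{(1-\eta_{n+1})}\tau_{n+1}^{(-\eta_{n+1})}},
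$$
where we may set $\eta_N:=\eta_{N-1}$. By (2.7), $\Phi_{\boldsymbol\epsilon}$ is birational with a subtraction-free inverse. We can therefore compose any other transformation with $\Phi_{\boldsymbol\epsilon}^{-1}$ and apply Theorem 1.

**Theorem 2.** *The subtraction-free maps $(q,e)\mapsto y'$ such that $T(y')$ has the eigenvalues of $(L_{\boldsymbol\epsilon^*}R,L_{\boldsymbol\epsilon})$ for all positive inputs are exactly*
$$
\mathcal C_g\,\Phi_{\boldsymbol\epsilon}\qquad\text{and}\qquad\rho\,\mathcal C_g\,\Phi_{\boldsymbol\epsilon},
$$
*where $g(x,q,e)$ is subtraction-free.*

### 3.2. Number of operations

Consider a map in Theorem 2. Reversal only permutes the outputs, so we may assume that the map is $\mathcal C_g\Phi_{\boldsymbol\epsilon}$. Set all $e_n=t$ and let $t\to+0$, with the $q_n$ fixed and distinct.

In this limit, one time step of the recurrence in [1, Algorithm 2] fixes $q_n$ and multiplies $e_n$ by $q_{n+1}/q_n$. The algorithm reads $\hat e_n$ after $\eta_{n+1}$ steps. Hence
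$$
\hat q_n\to q_n,\qquad \hat e_n/t\to(q_{n+1}/q_n)^{\eta_{n+1}}.
$$

The eigenvalues tend to the distinct numbers $q_n$, so (2.16) holds uniformly. Each sum (2.1) then has one dominant term. By (2.2), the weight $w_{(n)}$ belongs to the eigenvalue tending to $q_n$. By (2.15), multiplication by $g$ does not change which terms are dominant. Let $g_*(x,q)\in\mathcal S(x,q)$ be the leading coefficient of $g$ in $t$. We obtain
$$
\tilde e_n(q):=\lim_{t\to+0}\frac{e_n'}t=\Bigl(\frac{q_{n+1}}{q_n}\Bigr)^{\eta_{n+1}}\frac{g_*(q_{n+1},q)}{g_*(q_n,q)}.
$$
Since $e_n'$ is subtraction-free, this limit holds for all positive $q$, together with its derivatives in $q$.

At $q=(1,\dots,1)$, the derivatives with respect to the second argument of $g_*$ cancel. Hence
$$
\mathrm d\log\tilde e_n=(\eta_{n+1}+s)(\mathrm d\log q_{n+1}-\mathrm d\log q_n), \tag{3.1}
$$
where $s$ is the value of $x\,\partial_x\log g_*$ at $x=1$, $q=(1,\dots,1)$. The multiplier enters only through this one number.

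For any set $J$ of indices, the submatrix of (3.1) with rows $\tilde e_n$ and columns $q_{n+1}$, $n\in J$, is triangular. Its determinant is $\prod_{n\in J}(\eta_{n+1}+s)$.

We now apply Morgenstern's argument to logarithmic derivatives. Run a subtraction-free straight-line program at a positive input, and list the logarithmic gradients of all its values as the rows of a matrix. Inputs give unit vectors and constants give zero rows, so initially all minors have modulus at most $1$.

An addition appends a convex combination of two rows, which does not increase the largest modulus of a minor. A multiplication or a division appends their sum or difference, which at most doubles it. After $m$ multiplications and divisions, all minors are bounded by $2^m$. Letting $t\to+0$ gives the following.

**Corollary 2.** *Suppose that a straight-line program using $+$, $\times$, $/$ and positive constants computes a map as in Theorem 2. Then its number $m$ of multiplications and divisions satisfies*
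$$
m\ge\min_{s\in\mathbb R}\sum_{n=1}^{N-1}\log_2\max\{1,|\eta_n+s|\}.
$$
*For the bidiagonal–bidiagonal pencil, $\boldsymbol\epsilon=(1,\dots,1)$, this gives*
$$
m\ge\log_2(N-2)!-(N-2)=N\log_2N-O(N).
$$

For the last assertion, note that $\eta_n=n$ and that the $j$-th smallest of the numbers $|n+s|$ is at least $(j-1)/2$.

### 3.3. Numerical example

Let $N=3$ and $\boldsymbol\epsilon=(1,1)$. The multiplier $g=1/x$ gives the short transformation
$$
(q_0,e_0,q_1,e_1,q_2)\mapsto\Bigl(q_0,\ e_0,\ q_1+e_1,\ \frac{e_1q_2}{q_1+e_1},\ \frac{q_1q_2}{q_1+e_1}\Bigr).
$$
It sends $(1,6,2,7,3)$ to $(1,6,9,7/3,2/3)$, whereas $\Phi_{\boldsymbol\epsilon}$ gives $(7,\,54/7,\,76/21,\,49/114,\,9/38)$. The pencil and both tridiagonal matrices have the characteristic polynomial $x^3-19x^2+36x-6$.

## 4. Transformations between Hessenberg–bidiagonal matrix pencils

### 4.1. Separation of the additional parameters

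A pencil of type $(\boldsymbol\epsilon,M)$ is
$$
(H,L_{\boldsymbol\epsilon}),\qquad H:=L_{\boldsymbol\epsilon^*}R^{(M-1)}\cdots R^{(0)},
$$
where $R^{(j)}$ has the form of $R$ with diagonal entries $q_n^{(j)}$. Its data $z=(q^{(0)},\dots,q^{(M-1)},e)$ consist of $(M+1)N-1$ positive numbers. For $\boldsymbol\epsilon=0$ it is a Hessenberg matrix in the form produced by Algorithm 3 of [1].

Call a birational map *reversible* if it and its inverse are subtraction-free. We construct a reversible map
$$
\Sigma_{\boldsymbol\epsilon,M}\colon z\mapsto(y,p),\qquad p\in\mathbb R_{>0}^{(M-1)N},
$$
such that $T(y)$ has the eigenvalues of the pencil. The construction is the usual elimination of elementary factors from a totally nonnegative matrix, as in Koev [12], using Lusztig's relations [13]. We only record the quantities that the elimination would discard.

Let $E_n(a)$ be the identity matrix with an additional entry $a$ in position $(n,n+1)$, and put $F_n(a):=E_n(a)^{\mathrm T}$. The matrix $L_{\boldsymbol\epsilon}^{-1}L_{\boldsymbol\epsilon^*}$ is the product of the $F_n(e_n)$, each taken once, in an order determined by $\boldsymbol\epsilon$. Let $\Gamma$ be the same product of the $F_n(1)$. Then $L_{\boldsymbol\epsilon}^{-1}H$ is diagonally similar to
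$$
\Gamma D\,B_{M-1}\cdots B_0,\qquad B_j:=E_{N-2}(a_{N-2}^{(j)})\cdots E_0(a_0^{(j)}),
$$
where $D$ is diagonal and
$$
D_{nn}=\prod_jq_n^{(j)},\qquad a_n^{(j)}=\frac{e_n}{q_n^{(j)}}\prod_{i<j}\frac{q_{n+1}^{(i)}}{q_n^{(i)}}.
$$
We record $q_0^{(1)},\dots,q_0^{(M-1)}$ as parameters. Since $a_n^{(j+1)}/a_n^{(j)}=q_{n+1}^{(j)}/q_n^{(j+1)}$, induction on $n$ recovers $z$ by Laurent monomials in $D$, the $a_n^{(j)}$ and these parameters. This change of variables is therefore reversible.

The matrix now has the form $\Gamma DB\,E_{n_1}\cdots E_{n_r}$, with $B=B_{M-1}$. Move the last factor $E_n$ to the front by a similarity, and then move it to the right through $\Gamma$, $D$ and $B$. Apart from commutations and rescalings by diagonal matrices, this uses the relations
$$
\begin{aligned}
E_n(a)F_n(b)&=F_n\Bigl(\frac b{1+ab}\Bigr)E_n\bigl(a(1+ab)\bigr)\,\Delta,\\
E_n(a)E_{n+1}(b)E_n(c)&=E_{n+1}\Bigl(\frac{bc}{a+c}\Bigr)E_n(a+c)E_{n+1}\Bigl(\frac{ab}{a+c}\Bigr).
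\end{aligned}
$$
Here $\Delta$ is diagonal, with entries $1+ab$ and $(1+ab)^{-1}$ in positions $n$ and $n+1$, and $1$ elsewhere. The first substitution preserves $ab$ and the second is an involution, so both are reversible.

If $n<N-2$, a factor $E_{n+1}$ emerges immediately to the right of $B$. If $n=N-2$, the factor is absorbed through $E_{N-2}(a)E_{N-2}(b)=E_{N-2}(a+b)$, and we record $a/b$, which keeps the step reversible. In either case we restore the parameters of $\Gamma$ to $1$ by a diagonal similarity. All the moves commute with diagonal similarities, so the resulting map of normalized data is again reversible.

Each pass lowers $\sum_i(N-1-n_i)$ by one. The process therefore ends with a matrix $\Gamma DB$, which represents a pencil of type $(\boldsymbol\epsilon,1)$. By then $(M-1)+(M-1)(N-1)=(M-1)N$ parameters have been recorded. Applying $\Phi_{\boldsymbol\epsilon}$ completes the construction of $\Sigma_{\boldsymbol\epsilon,M}$.

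### 4.2. Classification

In the coordinates $(y,p)$ the spectrum depends only on $y$. A subtraction-free map $(y,p)\mapsto(y',p')$ is therefore isospectral exactly when its first component is one of the maps in Theorem 1. There is no condition on the second component.

**Theorem 3.** *The subtraction-free isospectral maps from positive pencils of type $(\boldsymbol\epsilon,M)$ to positive pencils of type $(\boldsymbol\epsilon',M')$, of the same order $N\ge2$, are exactly*
$$
z\mapsto\Sigma_{\boldsymbol\epsilon',M'}^{-1}\bigl(\mathcal C_gy,\ p'\bigr)
\qquad\text{and}\qquad
z\mapsto\Sigma_{\boldsymbol\epsilon',M'}^{-1}\bigl(\rho\,\mathcal C_gy,\ p'\bigr).
$$
*Here $(y,p)=\Sigma_{\boldsymbol\epsilon,M}(z)$, and $g(x,z)$ and the $(M'-1)N$ components of $p'(z)$ are arbitrary subtraction-free functions.*

Taking $\boldsymbol\epsilon'=0$ and $M'=M$ gives all subtraction-free solutions of the problem solved by Algorithm 3 of [1].

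## 5. Conclusion

We have determined all subtraction-free isospectral transformations between the factored matrices and pencils of [1]. In the tridiagonal case, apart from reversal, the only freedom is to multiply the linear functional by a subtraction-free function. The restriction comes from avoided crossings of eigenvalues: the output must reproduce the width of each crossing, while the orders of magnitude of its entries cannot depend on whether the crossing is taking place.

Two problems remain open. For bidiagonal–bidiagonal pencils, the least number of subtraction-free operations lies between the bound $N\log_2N-O(N)$ proved here and the $O(N^2)$ operations of [1]. We also do not know whether a similar classification holds for periodic matrices, where the spectral weights are replaced by a divisor on the spectral curve.
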